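# Hypercontractivity determines the sample complexity of solving linear Kolmogorov partial differential equations with clipped ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) over clipped ReLU networks is known to solve linear Kolmogorov partial differential equations (PDEs) with polynomially growing initial functions from a number of samples polynomial in the dimension $d$ and the inverse error $\varepsilon^{-1}$. In this paper, we determine the smallest possible power of $\varepsilon^{-1}$. Suppose that the initial function can be approximated to accuracy $\delta$ by networks of complexity $\mathrm{poly}(d)\,\delta^{-\gamma}$. Let $p^*$ be the smallest $p$ for which the solution operators are contractions from $L^p$ to $L^2$. We prove that every exponent above $\max\{p^*,\gamma\}$ is attained, with a constant polynomial in $d$, by ERM over sums of clipped networks fitted at the endpoints of the diffusion. For families of equations closed under taking independent copies, no adaptive randomized algorithm has a smaller exponent, and an exponent below $p^*$ forces a constant exponential in $d$. Moreover, $p^*<2$ for heat equations, nondegenerate Black–Scholes PDEs and uniformly elliptic equations. Consequently, for $\gamma<2$ the Monte Carlo rate can be beaten without the curse of dimensionality. For the heat equation on $[0,1]^d$ at time $1$ we have $1.04\le p^*\le1.049$, whereas the usual regression formulation needs an exponent of at least $2+\gamma$.

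## 1. Introduction

The solution of a linear Kolmogorov PDE with initial function $\varphi$ is a conditional expectation $\mathbb E[\varphi(Y)\mid X=x]$, where $X$ and $Y$ are the starting point and the endpoint of a diffusion. Beck et al. [4] used this fact to approximate the solution on a hypercube by regressing simulated labels $\varphi(y_i)$ on inputs $x_i$ with a neural network.

Several results explain why this works in high dimension. Grohs et al. [13] showed that networks of polynomial size approximate the solution when they approximate $\varphi$. Berner, Grohs and Jentzen [5] proved that ERM over clipped networks needs only polynomially many samples when $\varphi$ is bounded. Xiao and Wang [18] extended this to polynomially growing $\varphi$. Further error analyses appear in [8, 12]. These works leave open how many values of $\varphi$ are really needed. In particular, it is natural to ask whether polynomial dependence on $d$ must be paid for with the Monte Carlo cost $\varepsilon^{-2}$, where $\varepsilon$ is the root mean square error.

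There is evidence that it must. If a function is only known to be well approximated by networks, then recovering it in $L^q$ from $m$ point values is subject to the theory-to-practice gap of Grohs and Voigtlaender [15]. Grohs, Lanthaler and Trautner [14] proved that no method converges faster than $m^{-1/q-1/d}$, however good the approximation rate is.

We show that solutions of Kolmogorov PDEs behave differently, and we find their exact exponent. The starting point is the formulation of [18], in which $Y$ is a *hidden output*: it is simulated, used to produce a label, and discarded. We keep it and fit $\varphi$ to the noiseless pairs $(y_i,\varphi(y_i))$. The fit can be badly wrong only on a set of small probability. The effect of such a set on the solution is controlled by the hypercontractive inequality
$$\big\|\mathbb E[g(Y)\mid X]\big\|_{L^q}\le\|g(Y)\|_{L^p}.$$
Let $p^*$ be the smallest admissible $p$, and let $\gamma$ be the approximation exponent of $\varphi$. Our main result, Theorem 3.2, says that the optimal exponent of $\varepsilon^{-1}$ for the $L^q$ error, among all bounds polynomial in $d$, is
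$$\max\{p^*,\gamma\}.$$
The lower bound holds for families closed under independent copies. It covers every way of choosing the evaluation points, including importance sampling, quasi-Monte Carlo and adaptive search. We also show that both ingredients of the method are needed. For the heat equation, discarding $Y$ raises the exponent to at least $2+\gamma$, and methods linear in the data admit no polynomial bound at all.

Fitting the payoff before taking the conditional expectation is the "regression later" idea of Glasserman and Yu [11]. Beutner, Pelsser and Schweizer [6] proved that it can beat the Monte Carlo rate for linear sieves in a fixed dimension, and network versions are studied in [10, 16]. Our contribution is the exact exponent under polynomial dependence on the dimension. The lower bound uses level sets in product spaces, as in Ahlswede and Gács [1], and the classical method of hiding a bump at random, as in [14]. We hide the bump among many independent copies, a dilution related to the one in [2].

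Throughout, the cost is the number of values of $\varphi$. The equation is known and may be simulated freely. As in [5, 18], the cost of minimizing the empirical risk is not analyzed.

Section 2 introduces the equations, the initial functions and the notion of sample complexity. Section 3 proves the upper and lower bounds and estimates $p^*$ in three important cases. Section 4 contains concluding remarks.

## 2. Background Knowledge

### 2.1. Kolmogorov equations and hypercontractivity

Fix $T>0$, $u<v$ and $q\in[2,\infty)$. For Lipschitz continuous $\mu:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$, consider
$$\partial_tf=\tfrac12\mathrm{Trace}(\sigma\sigma^*\nabla_x^2f)+\langle\mu,\nabla_xf\rangle,\qquad f(\cdot,0)=\varphi.\tag{2.1}$$

**Setting 2.1 (Solution operator).** Let $X$ be uniform on $[u,v]^d$ and independent of a Brownian motion $B$. Let $dS_t=\mu(S_t)dt+\sigma(S_t)dB_t$ with $S_0=X$. Put $Y=S_T$, let $\nu$ be the law of $Y$, and define
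$$\mathcal Pg(x)=\mathbb E[g(Y)\mid X=x].$$
We write $\|\cdot\|_r$ for the $L^r$ norm under the law of $X$.

As in [18], the solution at time $T$ is understood to be $\mathcal P\varphi$, and we identify an equation with its operator $\mathcal P$. We write $\mathcal P^{\otimes M}$ for the equation in dimension $Md$ whose diffusion consists of $M$ independent copies of $S$. A family $\mathfrak K$ of equations, of various dimensions, is *closed under copies* if $\mathcal P\in\mathfrak K$ implies $\mathcal P^{\otimes M}\in\mathfrak K$ for all $M$.

**Assumption 2.1.** For every $r\ge1$ there is a constant $C_r$ such that $\mathbb E(1+\|Y\|_\infty)^r\le C_rd^{C_r}$ for every equation in $\mathfrak K$, where $d$ is its dimension.

This is weaker than the tail condition in [18, Assumption 3.1].

**Definition 2.1 (Hypercontractivity exponent).** Let $p^*(\mathcal P)$ be the smallest $p\in[1,q]$ such that
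$$\|\mathcal Pg\|_q\le\|g\|_{L^p(\nu)}\tag{2.2}$$
for all bounded measurable $g$. Put $p^*(\mathfrak K)=\sup_{\mathcal P\in\mathfrak K}p^*(\mathcal P)$.

Jensen's inequality gives (2.2) for $p=q$, and the minimum exists by continuity in $p$. By monotone convergence, (2.2) extends to all $g\in L^p(\nu)$. Applying it to $1+tg$ with $g$ bounded and centered, and expanding to second order in $t$, gives
$$(q-1)\,\mathrm{Var}\big(\mathcal Pg(X)\big)\le\big(p^*(\mathcal P)-1\big)\,\mathrm{Var}\big(g(Y)\big).\tag{2.3}$$
This extends to $g\in L^2(\nu)$ by density. In particular, $p^*(\mathcal P)>1$ unless $X$ and $Y$ are independent.

### 2.2. Networks, initial functions and sample complexity

A ReLU network with architecture $a=(N_0,\dots,N_L)$, where $N_0=d$ and $N_L=1$, is a composition of $L$ affine maps with $t\mapsto t_+=\max\{t,0\}$ applied componentwise between them. Its depth is $L(a)=L$, and its number of parameters is $P(a)=\sum_lN_l(N_{l-1}+1)$.

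Let $\mathcal N(S,R)$ be the set of networks with $P(a)L(a)\le S$ and all parameters bounded by $R$ in absolute value. Put $\mathrm{Clip}_D(t)=\max\{-D,\min\{t,D\}\}$ and $Q_K=[-K,K]^d$.

Let $R,K\ge1$ and $r\in(0,1)$. By [5, Proposition 2.8], the networks with architecture $a$ and parameter bound $R$ have an $r$-net in the supremum norm on $Q_K$ whose cardinality has logarithm at most
$$P(a)\big[\log(4L(a)^2K/r)+L(a)\log(R\|a\|_\infty)\big].$$
At most $2^S$ architectures satisfy $P(a)\le S$. Hence the covering number on $Q_K$ satisfies
$$\log\mathrm{Cov}(\mathcal N(S,R),r)\le S\log(8S^3RK/r).\tag{2.4}$$

**Definition 2.2 (Initial functions).** Fix $\gamma\ge0$ and $\kappa\ge3$. Put $A=\kappa d^\kappa$ and $\omega(y)=(1+\|y\|_\infty)^\kappa$. The class $\mathcal F_d$ consists of all $\varphi:\mathbb R^d\to\mathbb R$ with $|\varphi|\le A\omega$ such that for every $\delta\in(0,1]$ there is a network
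$$\Psi_\delta\in\mathcal N(A\delta^{-\gamma},A\delta^{-\kappa})\quad\text{with}\quad|\varphi-\Psi_\delta|\le\delta\omega\ \text{ on }\mathbb R^d.$$

**Remark 2.1.** This is [18, Assumption 3.2(ii)] with the exponents given names. Since $L(a)\le P(a)$, every sequence $(\varphi_d)$ satisfying that assumption lies in $(\mathcal F_d)$ for some $\gamma$ and $\kappa$.

Basket calls and calls on the maximum are themselves networks of polynomial size, so they allow $\gamma=0$. The polynomials $\sum_ic_iy_i^k$ with bounded coefficients allow every $\gamma>0$. To see this, let $M=Cd/\delta$, approximate $t^k$ on $[-M,M]$ to accuracy $1/M$ by a network of polylogarithmic size [9, Proposition III.5], and compose it with $\mathrm{Clip}_M$. For $|t|>M$ the error is at most $3|t|^{k+1}/M$.

**Definition 2.3 (Sample complexity).** An *algorithm* knows the equation, evaluates $\varphi$ at points of $\mathbb R^d$ chosen adaptively and possibly at random, and returns a function $\hat f$. Let $m(\mathcal P,\varepsilon)$ be the least $m$ for which some algorithm using at most $m$ evaluations satisfies
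$$\mathbb P\big[\|\hat f-\mathcal P\varphi\|_q\le\varepsilon\big]\ge\tfrac23\qquad\text{for every }\varphi\in\mathcal F_d.$$
The *optimal exponent* $\tau^*(\mathfrak K)$ is the infimum of all $\tau\ge0$ for which there is a constant $C$ with
$$m(\mathcal P,\varepsilon)\le Cd^C\varepsilon^{-\tau}\qquad\text{for all }\mathcal P\in\mathfrak K,\ \varepsilon\in(0,1).$$

Here $\varepsilon$ bounds the norm of the error, whereas in [5, 18] it bounds the squared norm. Below, $c$ and $C$ denote positive constants that may change from line to line and do not depend on $d$, $\varepsilon$, $\delta$ or $\varrho$.

## 3. Main Results

### 3.1. Generalization error of ERM on the hidden output

The hypothesis class consists of sums of clipped networks, in which larger networks are clipped at lower levels. We also truncate the hidden output, as is done in the analysis of [18].

**Setting 3.1 (ERM on the hidden output).** For $K\ge1$ and $J\in\mathbb N$, put
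$$D=4A(1+K)^\kappa,\qquad D_j=2^{-j}D,\qquad\mathcal N_j=\mathcal N(A2^{j\gamma},A2^{j\kappa}),$$
$$\mathcal H=\Big\{\sum_{j=0}^J\mathrm{Clip}_{D_j}\circ(\Phi_j-\Phi_{j-1})\ :\ \Phi_j\in\mathcal N_j,\ \Phi_{-1}=0\Big\}.$$
Draw independent samples $y_1,\dots,y_m$ from $\nu$, and let
$$\hat\varphi\in\operatorname*{argmin}_{h\in\mathcal H}\ \frac1m\sum_{i=1}^m\mathbf 1\{y_i\in Q_K\}\,|h(y_i)-\varphi(y_i)|^q.$$
The estimator of the solution is $\mathcal P\hat\varphi$.

Minimizers exist because the parameters range over a finite union of compact sets. Every $h\in\mathcal H$ is a ReLU network with $|h|\le2D$.

The following lemma applies the standard argument for noiseless learning at every scale.

**Lemma 3.1.** Let $p\ge1$, $r_0>0$ and $r_j=2^{-j}r_0$. Let $\mathcal G$ be a class of measurable functions bounded by $r_0$, and let $\mathcal G_j$ be a finite $r_j$-net of $\mathcal G$ in the supremum norm. Let $\nu_m$ be the empirical measure of $y_1,\dots,y_m$. With probability at least $1-\varrho$, every $g\in\mathcal G$ satisfies
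$$\int|g|^pd\nu\le8\cdot6^p\Big[\int|g|^pd\nu_m+r_J^p+\frac1m\sum_{j=1}^Jr_j^p\log\frac{2^j|\mathcal G_j|}{\varrho}\Big].$$

*Proof.* For a fixed set $B$, Chernoff's bound gives $\mathbb P[\nu_m(B)<\nu(B)/2]\le e^{-m\nu(B)/8}$. Hence $\nu(B)\le2\nu_m(B)+8t/m$ with probability at least $1-e^{-t}$. Apply this to all sets $\{|g'|>2r_j\}$ with $g'\in\mathcal G_j$ and $1\le j\le J$, taking $t=t_j=\log(2^j|\mathcal G_j|/\varrho)$. The total failure probability is at most $\varrho$.

If $|g-g'|\le r_j$, then $\{|g|>3r_j\}\subseteq\{|g'|>2r_j\}\subseteq\{|g|>r_j\}$. Therefore
$$\nu(|g|>3r_j)\le2\nu_m(|g|>r_j)+8t_j/m$$
for all $g\in\mathcal G$ and $1\le j\le J$. The claim now follows from the pointwise inequalities
$$|g|^p\le(3r_J)^p+\sum_{j=1}^J(6r_j)^p\mathbf 1\{|g|>3r_j\},\qquad\sum_{j=1}^Jr_j^p\mathbf 1\{|g|>r_j\}\le2|g|^p.\qquad\square$$

**Theorem 3.1.** Let $\mathfrak K$ satisfy Assumption 2.1, and let $p\in[1,q]$ and $\eta>0$. There is a constant $C$ with the following property. For every $\mathcal P\in\mathfrak K$ and $\varepsilon,\varrho\in(0,1)$, one can choose $K$ and $J$ with $K,2^J\le C(d/\varepsilon)^C$ so that, if
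$$m\ge Cd^C\varepsilon^{-\eta}\big(\varepsilon^{-\max\{p,\gamma\}}+\varepsilon^{-p}\log\varrho^{-1}\big),\tag{3.1}$$
then with probability at least $1-\varrho$,
$$\|\hat\varphi-\varphi\|_{L^p(\nu)}\le\varepsilon$$
simultaneously for all $\varphi\in\mathcal F_d$ and all minimizers $\hat\varphi$. If $p\ge p^*(\mathcal P)$, then on the same event
$$\|\mathcal P\hat\varphi-\mathcal P\varphi\|_q\le\varepsilon.$$

*Proof. Step 1: truncation.* Fix an integer $n\ge2\kappa\max\{p,\gamma\}/\eta$. Outside $Q_K$, every $h\in\mathcal H$ and $\varphi\in\mathcal F_d$ satisfy
$$|h-\varphi|\le2D+A\omega\le9A\omega\le9AK^{-n}(1+\|y\|_\infty)^{\kappa+n}.$$
By Assumption 2.1, the $L^p(\nu)$ norm of the right side is at most $C'd^{C'}K^{-n}$ for some $C'\ge1$. Choose $K=(2C'd^{C'}/\varepsilon)^{1/n}$, so that this norm is at most $\varepsilon/2$. Let $J$ be the least positive integer with $D_J\le2^{-11}\varepsilon$. Then
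$$D\le Cd^C\varepsilon^{-\kappa/n},\qquad2^J\le2^{12}D/\varepsilon.\tag{3.2}$$

*Step 2: the empirical error.* Take $\Phi_j=\Psi_{2^{-j}}$ from Definition 2.2. On $Q_K$ we have $|\Phi_0|\le D$, and for $j\ge1$,
$$|\Phi_j-\Phi_{j-1}|\le3\cdot2^{-j}(1+K)^\kappa\le D_j.$$
No clipping is active on $Q_K$, so the corresponding element of $\mathcal H$ equals $\Phi_J$ there and is within $D_J$ of $\varphi$. By minimality, $\hat g=(\hat\varphi-\varphi)\mathbf 1_{Q_K}$ satisfies
$$\|\hat g\|_{L^p(\nu_m)}\le\|\hat g\|_{L^q(\nu_m)}\le D_J.$$

*Step 3: covering numbers.* Let $\mathcal G=\{(h-\varphi)\mathbf 1_{Q_K}:h\in\mathcal H,\ \varphi\in\mathcal F_d\}$ and $r_j=4D_j$. The class $\mathcal G$ is bounded by $r_0$. Fix an $r$-net on $Q_K$ of each of $\mathcal N_0,\dots,\mathcal N_J$, with $r=2^{-J}/(2J+2)$. Given $j\le J$, modify $h-\varphi$ as follows:

1. Drop the summands of $h$ with index greater than $j$.
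2. Replace $\Phi_0,\dots,\Phi_j$ by nearest elements of the nets.
3. Replace $\varphi$ by $\Psi_{2^{-j}}$.
4. Replace $\Psi_{2^{-j}}$ by a nearest element of the net of $\mathcal N_j$.

Each operation changes the function by at most $D_j$ on $Q_K$. By (2.4), we obtain an $r_j$-net $\mathcal G_j$ of $\mathcal G$ with
$$\log|\mathcal G_j|\le(j+2)A2^{j\gamma}H,\qquad H=C\big(J+\log(2dK)\big).$$

*Step 4: conclusion.* By Lemma 3.1 and the choice of $J$, with probability at least $1-\varrho$,
$$\int|\hat g|^pd\nu\le\frac12\Big(\frac\varepsilon2\Big)^p+\frac{CD^p}{m}\Big[AHJ^2\,2^{J(\gamma-p)_+}+\log\varrho^{-1}\Big].$$
By (3.2) and the choice of $n$, condition (3.1) makes the second term at most $\frac12(\varepsilon/2)^p$. Together with Step 1, this proves the first claim. The second follows by applying (2.2) to $\hat\varphi-\varphi$. $\square$

**Remark 3.1.** One sample serves all initial functions, so fixing a good sample gives a deterministic, nonadaptive algorithm. For $\gamma=0$, the same proof works with the single clipped class $\mathcal H=\mathrm{Clip}_D\circ\mathcal N_J$.

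If $\mu$ and $\sigma$ are affine, the output can be taken to be a ReLU network. In that case the endpoint of the diffusion started at $x$ is a random affine function $\mathcal A(x)$. Average $\hat\varphi\circ\mathcal A_i$ over $N$ independent copies $\mathcal A_i$. By Hoeffding's inequality, the $L^q$ distance of this network from $\mathcal P\hat\varphi$ has $q$-th moment at most $(CD^2/N)^{q/2}$. Thus a network of size polynomial in $d$ and $\varepsilon^{-1}$ suffices, and building it requires no further values of $\varphi$.

### 3.2. Lower bounds

In this subsection $\mathcal P$ is a fixed equation of dimension $d_0$, and constants may depend on it. We study $\mathcal P^{\otimes M}$, of dimension $d=Md_0$, and regard a point of $\mathbb R^d$ as a list of $M$ *blocks* in $\mathbb R^{d_0}$.

The first result turns a single violation of (2.2) into a lower bound for all algorithms. A violation produces a rare event with a large effect on the solution. An algorithm could find this event by evaluating $\varphi$ at atypical points. To prevent that, we place the event on randomly selected blocks and make $\varphi$ vanish at points that are atypical on average over all blocks.

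**Proposition 3.1.** Let $1\le p<p^*(\mathcal P)$. There are $\varepsilon_0,C>0$ such that
$$m(\mathcal P^{\otimes M},\varepsilon)\ge\varepsilon^{-p}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }M\ge C\log\varepsilon^{-1}.$$

*Proof. Step 1: a network that violates (2.2).* Some bounded $g$ satisfies $\|\mathcal Pg\|_q>\|g\|_{L^p(\nu)}$. The strict inequality persists for $|g|+c$ with $c>0$ small. By Lusin's theorem and universal approximation, $\log(|g|+c)$ is a limit in $\nu$-probability of uniformly bounded ReLU networks. By bounded convergence, and after adding a constant, we obtain a bounded network $\psi$ with
$$\int e^{p\psi}d\nu=1,\qquad\Theta:=\|\mathcal Pe^\psi\|_q>1.$$
Choose $\eta>0$ with $1+4\eta<\Theta^p$. Composing $\psi$ with a piecewise linear function gives a bounded network $w$ with
$$w\ge e^{p\psi},\qquad\int w\,d\nu\le1+\eta.$$
Let $B\in\mathbb N$ bound $|\psi|$ and $w$, and fix an integer $n\ge B/\eta$.

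*Step 2: a level set.* Let $(X_j,Y_j)$ be independent copies of $(X,Y)$, and put
$$b(k,l)=\Big\|\mathbb P\Big[\sum_{j=1}^k\psi(Y_j)\ge l\ \Big|\ X_1,\dots,X_k\Big]\Big\|_q.$$
For $|U|\le Bk$ we have $e^U\le\sum_{l=-Bk}^{Bk}e^{l+1}\mathbf 1\{U\ge l\}$. Apply this to $U=\sum_j\psi(Y_j)$, take conditional expectations, and then take $L^q$ norms. This gives
$$\Theta^k\le\sum_{l=-Bk}^{Bk}e^{l+1}b(k,l).$$
The sum has $2Bk+1$ terms, and $\Theta>(1+4\eta)^{1/p}$. Hence there are integers $k_0\ge1$ and $l_0$, and a number $0<b<b(k_0,l_0)\le1$, such that
$$\lambda:=(e^{l_0}b)^p(1+4\eta)^{-k_0}>1.$$
For $t\in\mathbb N$, set $k=tk_0$ and $l=tl_0$. Splitting the sum into $t$ independent groups, and requiring each to be at least $l_0$, shows that $b(k,l)\ge b^t$.

*Step 3: the initial functions.* Suppose that $M\ge kn$, and label $kn$ of the blocks as $y_{j,i}$ with $j\le k$ and $i\le n$. For $\iota\in\{1,\dots,n\}^k$, define
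$$U_\iota(y)=\sum_{j=1}^k\psi(y_{j,\iota_j}),\qquad W(y)=\sum_{j,i}w(y_{j,i}),$$
$$\varphi_\iota=\big(\min\{1,\ U_\iota-l+1,\ (1+4\eta)kn-W\}\big)_+.$$
This is a network with values in $[0,1]$, bounded depth, $O(d)$ neurons and parameters of size $O(d)$. Since $\kappa\ge3$, it belongs to $\mathcal F_d$ once $d$ is large. The zero function also belongs to $\mathcal F_d$.

*Step 4: the solution is large.* Let $E_1=\{U_\iota\ge l\}$. Let $E_2$ be the event that the sum of $w(Y_{j,i})$ over all $(j,i)$ with $i\ne\iota_j$ is at most $(1+2\eta)kn$. Markov's inequality gives
$$\mathbb P[E_2]\ge\frac{\eta}{1+2\eta}=:3c_1.$$
On $E_2$ we have
$$W\le(1+2\eta)kn+Bk\le(1+3\eta)kn\le(1+4\eta)kn-1.$$
Thus $\varphi_\iota=1$ on $E_1\cap E_2$. The two events involve disjoint sets of independent copies, so
$$\|\mathcal P^{\otimes M}\varphi_\iota\|_q\ge b(k,l)\,\mathbb P[E_2]\ge3c_1b^t.\tag{3.3}$$

*Step 5: every point rarely detects $\varphi_\iota$.* Fix any $y\in\mathbb R^d$, and let $\iota$ be uniformly random. If $W(y)\ge(1+4\eta)kn$, then $\varphi_\iota(y)=0$ for all $\iota$. Otherwise, the inequality of arithmetic and geometric means gives
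$$\mathbb E_\iota e^{pU_\iota(y)}\le\prod_{j=1}^k\Big(\frac1n\sum_{i=1}^nw(y_{j,i})\Big)\le\Big(\frac{W(y)}{kn}\Big)^k\le(1+4\eta)^k.$$
Since $\varphi_\iota(y)\ne0$ requires $U_\iota(y)>l-1$, in both cases
$$\mathbb P_\iota[\varphi_\iota(y)\ne0]\le(1+4\eta)^ke^{-p(l-1)}=e^p\lambda^{-t}b^{pt}.\tag{3.4}$$

*Step 6: conclusion.* Given a small $\varepsilon$, let $t$ be the largest integer with $c_1b^t\ge\varepsilon$. Then $kn\le C\log\varepsilon^{-1}$, so the construction is available under the stated condition on $M$.

Run a successful algorithm with $m$ evaluations on $0$ and on $\varphi_\iota$, using the same internal randomness, with $\iota$ uniform and independent of that randomness. Both runs succeed with probability at least $1/3$. In that case their outputs differ, by (3.3). Hence $\varphi_\iota$ is nonzero at one of the points queried in the run on $0$. These points are independent of $\iota$, so (3.4) gives
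$$m\,e^p\lambda^{-t}b^{pt}\ge\tfrac13.$$
Since $b^t<\varepsilon/(c_1b)$, we obtain $m\ge c\lambda^t\varepsilon^{-p}$. This is at least $\varepsilon^{-p}$ when $\varepsilon$ is small. $\square$

For $d_0=1$ these initial functions have a simple financial meaning. Each is a capped call on the minimum of two portfolios of single-asset options.

The next lemma shows that smoothing does not reduce the approximation exponent $\gamma$ in high dimension.

**Lemma 3.2.** Suppose that $X$ and $Y$ are not independent, and let $k\in\mathbb N$. There are $c_0\in(0,1)$ and $C>0$ such that the following holds for all $\delta\in(0,1]$ and $M\ge C\delta^{-\gamma/k}$. There are an integer $N\ge4c_0^{-2}\delta^{-\gamma}$ and networks $\varphi_\theta$, indexed by $\theta\in\{-1,1\}^N$, with these properties.

(i) Each $\varphi_\theta$ is bounded by $\delta$ and does not depend on the last block. It has bounded depth and at most $Cd^2\delta^{-\gamma}$ parameters, all bounded by $Cd$. It belongs to $\mathcal F_d$.

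(ii) For every $y$, the value $\varphi_\theta(y)$ takes at most three values as $\theta$ varies.

(iii) For every function $f$, the proportion of $\theta$ with $\|f-\mathcal P^{\otimes M}\varphi_\theta\|_2\le c_0\delta$ is at most $\exp(-c_0^2N/2)$.

*Proof. Step 1: a discrete statistic correlated with the input.* By considering characteristic functions, we find $\xi\in\mathbb R^{d_0}$ such that $\langle\xi,Y\rangle$ is not independent of $X$. The right-continuous function
$$s\mapsto\mathrm{Var}\big(\mathbb P[\langle\xi,Y\rangle\le s\mid X]\big)$$
is then positive on an interval. Choose $s_0$ in this interval at which the distribution function of $\langle\xi,Y\rangle$ is differentiable. Put $\ell(y)=\langle\xi,y\rangle-s_0$. Then
$$\mathbb P[|\ell(Y)|\le s]\le Cs\qquad\text{for all }s>0.\tag{3.5}$$

For two independent copies $(X,Y)$ and $(X',Y')$, put
$$z=\tfrac12\big(\operatorname{sgn}\ell(Y)-\operatorname{sgn}\ell(Y')\big),\qquad a=\mathbb E[z\mid X,X'].$$
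Almost surely $z\in\{-1,0,1\}$. The numbers $\alpha=(\mathbb Ea^2)^{1/2}$ and $\beta=\mathbb Ez^2$ are positive. Exchanging the two copies sends $(a,z)$ to $(-a,-z)$. Hence $a$ and $z$ are symmetric, and $\mathbb E[a\mid z]$ is an odd function of $z$. Since $\mathbb E[az]=\alpha^2$,
$$\mathbb E[a\mid z]=\alpha^2z/\beta.\tag{3.6}$$
Define $c_0=\frac14(\alpha^2\beta/3)^{k/2}$.

*Step 2: threshold polynomials.* Let $n=\lceil(4c_0^{-2}\delta^{-\gamma})^{1/k}\rceil$ and $N=n^k$. We may assume $M>2kn$. Form $kn$ disjoint pairs of blocks, avoiding the last block. They give independent copies $(a_{j,i},z_{j,i})$ of $(a,z)$, for $j\le k$ and $i\le n$. For $\iota\in\{1,\dots,n\}^k$, put
$$\chi_\iota=\prod_{j=1}^kz_{j,\iota_j},\qquad e_\iota=\alpha^{-k}\prod_{j=1}^ka_{j,\iota_j},\qquad F_\theta=\sum_\iota\theta_\iota\chi_\iota.$$
The $e_\iota$ are orthonormal functions of the input.

We have $\mathbb EF_\theta^2=\beta^kN$. In $\mathbb EF_\theta^4$, a term is nonzero only if its four indices pair up in each of the $k$ positions. Hence $\mathbb EF_\theta^4\le3^kN^2$, and Hölder's inequality gives
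$$\mathbb E|F_\theta|\ge\frac{(\mathbb EF_\theta^2)^{3/2}}{(\mathbb EF_\theta^4)^{1/2}}\ge\beta^{3k/2}3^{-k/2}\sqrt N.$$
By (3.6) and independence, the conditional expectation of $e_\iota$ given all the $z_{j,i}$ is $(\alpha/\beta)^k\chi_\iota$. Therefore
$$\sum_\iota\theta_\iota\big\langle\mathcal P^{\otimes M}\operatorname{sgn}F_\theta,\ e_\iota\big\rangle=(\alpha/\beta)^k\,\mathbb E|F_\theta|\ge4c_0\sqrt N.\tag{3.7}$$

*Step 3: realization by networks.* For $s>0$, define
$$G(y)=\Big(1-\sum_b\big(2-|\ell(y_b)|/s\big)_+\Big)_+,$$
where the sum runs over the $2kn$ blocks in use. Then $G=1$ if all $|\ell(y_b)|\ge2s$, and $G=0$ if some $|\ell(y_b)|\le s$. By (3.5), we can choose $s=c/n$ so that
$$\mathbb P[G<1]\le c_0^2.\tag{3.8}$$
Set $\varphi_\theta=\delta G\operatorname{sgn}F_\theta$. Property (ii) is immediate.

Where $G>0$, we have $\operatorname{sgn}\ell(y_b)=\mathrm{Clip}_1(\ell(y_b)/s)$. Thus one hidden layer of $O(d)$ neurons computes the summands in $G$ everywhere, and computes all $z_{j,i}$ on $\{G>0\}$. Any function on $\{-1,0,1\}^k$ is a linear combination of $3^k$ ReLU neurons, by interpolation along an injective linear functional. Hence a second hidden layer of $O(N)$ neurons computes $G$ and a function $\tilde F_\theta$ that agrees with $F_\theta$ on $\{G>0\}$. On that set $F_\theta$ is an integer, so everywhere
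$$\varphi_\theta=\delta\max\{-G,\min\{G,\tilde F_\theta\}\}.$$
This network has bounded depth and $O(d^2+dN)$ parameters of size $O(d)$, and $N\le C\delta^{-\gamma}$. To verify Definition 2.2, use the zero network for accuracies at least $\delta$, and use $\varphi_\theta$ itself for smaller accuracies. Since $\kappa\ge3$, this proves (i) once the lower bound on $M$ is large enough.

*Step 4: counting.* By (3.8) and Jensen's inequality,
$$\|\mathcal P^{\otimes M}(\varphi_\theta-\delta\operatorname{sgn}F_\theta)\|_2\le c_0\delta.$$
If $\|f-\mathcal P^{\otimes M}\varphi_\theta\|_2\le c_0\delta$, then $\|f\|_2\le2\delta$, and (3.7) gives
$$\sum_\iota\theta_\iota\langle f,e_\iota\rangle\ge2c_0\delta\sqrt N.$$
For a fixed $f$ with $\|f\|_2\le2\delta$, Bessel's inequality gives $\sum_\iota\langle f,e_\iota\rangle^2\le4\delta^2$. Hoeffding's inequality for uniformly random $\theta$ now gives (iii). $\square$

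**Proposition 3.2.** Under the conditions of Lemma 3.2,
$$m(\mathcal P^{\otimes M},c_0\delta)\ge\delta^{-\gamma}/\log3.$$

*Proof.* Fix the internal randomness of an algorithm with $m$ evaluations. By (ii), it has at most $3^m$ different outputs on the functions $\varphi_\theta$. By (iii), it succeeds for a proportion at most $3^m\exp(-c_0^2N/2)$ of them. Averaging over the randomness gives $2/3\le3^m\exp(-2\delta^{-\gamma})$, which implies the claim. $\square$

The same construction shows what is lost by discarding the hidden output. The next result applies in particular to the ERM of [4, 5, 18], over any hypothesis class chosen in advance.

**Proposition 3.3.** Consider the heat equation, $\mu=0$ and $\sigma=\sqrt2I_d$, and let $k\in\mathbb N$. There are $c,C>0$ such that the following holds for $\varepsilon\le c$ and $d\ge C\varepsilon^{-\gamma/k}$. Suppose that an estimator sees only $m$ independent copies of $(X,\varphi(Y))$ and has error at most $\varepsilon$ with probability at least $2/3$ for every $\varphi\in\mathcal F_d$. Then
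$$m\ge c\,\varepsilon^{-2-\gamma}.$$

*Proof.* Apply Lemma 3.2 with $d_0=1$ and $\delta=\varepsilon/c_0$, and take the initial functions $y_d+\varphi_\theta(y)$. For large $d$ they belong to $\mathcal F_d$ by (i), with $y\mapsto y_d$ as the approximation for accuracies at least $\delta$. Their solutions are $x_d+\mathcal P^{\otimes d}\varphi_\theta(x)$.

Reveal also the first $d-1$ coordinates of every hidden output, which can only help the estimator. Given these and $X$, the label is normal with mean $X_d+\varphi_\theta(Y)$ and variance $2T$. Let $\mathbb Q_\theta$ be the law of the enlarged data, and let $\mathbb Q$ be their law when $\varphi_\theta$ is replaced by $0$. Since $|\varphi_\theta|\le\delta$,
$$\mathbb E_{\mathbb Q}\big(d\mathbb Q_\theta/d\mathbb Q\big)^2\le\exp\big(m\delta^2/(2T)\big).$$
Let $E_\theta$ be the event that the output is within $\varepsilon$ of the solution indexed by $\theta$. By (iii), the average of $\mathbb Q[E_\theta]$ over $\theta$ is at most $\exp(-2\delta^{-\gamma})$. Since $\mathbb Q_\theta[E_\theta]\ge2/3$, the Cauchy–Schwarz inequality gives
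$$\tfrac49\le\exp\big(m\delta^2/(2T)-2\delta^{-\gamma}\big).$$
Hence $m\ge2T\delta^{-2-\gamma}$. $\square$

**Remark 3.2.** Nonlinear fitting is also necessary, even for $\gamma=0$. The output of a nonadaptive method that is linear in $m$ values of $\varphi$ lies in a possibly random space $V$, of dimension at most $m$, that does not depend on $\varphi$.

In the proof of Lemma 3.2, take instead $n=\lfloor M/(2k)\rfloor$. For large $d$ the $n^k$ functions $G\chi_\iota$ belong to $\mathcal F_d$, and their solutions are within $c_0\le\alpha^k/4$ of $\alpha^ke_\iota$. Success at accuracy $c_0$ forces the projection of $e_\iota$ onto $V$ to have squared norm at least $3/4$. These squared norms sum to at most $m$, so $m\ge n^k/2$. Since $k$ is arbitrary, no bound polynomial in $d$ and $\varepsilon^{-1}$ holds for such methods.

### 3.3. The optimal exponent

Combining the upper and lower bounds gives the main result.

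**Theorem 3.2.** Let $\mathfrak K$ satisfy Assumption 2.1. Then $\tau^*(\mathfrak K)\le\max\{p^*(\mathfrak K),\gamma\}$. Suppose in addition that $\mathfrak K$ is closed under copies and contains an equation for which $X$ and $Y$ are not independent. Then
$$\tau^*(\mathfrak K)=\max\{p^*(\mathfrak K),\gamma\}.$$
Moreover, for every $\tau<p^*(\mathfrak K)$ there are $\mathcal P\in\mathfrak K$ and $c>0$ such that, for all large $M$,
$$\sup_{\varepsilon\in(0,1)}\varepsilon^\tau\,m(\mathcal P^{\otimes M},\varepsilon)\ge e^{cM}.\tag{3.9}$$

*Proof.* The upper bound is Theorem 3.1 with $p=p^*(\mathfrak K)$ and $\varrho=1/3$.

Under the additional assumptions, (2.3) gives $p^*(\mathfrak K)>1$. Given $\tau<p^*(\mathfrak K)$, choose $p$ and $\mathcal P\in\mathfrak K$ with $\max\{\tau,1\}<p<p^*(\mathcal P)$. Proposition 3.1 with $\varepsilon=e^{-M/C}$ gives (3.9). Hence $\tau^*(\mathfrak K)\ge p^*(\mathfrak K)$.

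Finally, suppose that $m(\mathcal P,\varepsilon)\le C_1d^{C_1}\varepsilon^{-\tau}$ throughout $\mathfrak K$. Apply Proposition 3.2 with $M=\lceil C\delta^{-\gamma/k}\rceil$ and let $\delta\to0$. This gives $\gamma\le\tau+C_1\gamma/k$. Letting $k\to\infty$ gives $\tau\ge\gamma$. $\square$

For such a family and $\max\{1,\gamma\}\le p\le q$, the theorem is an equivalence. Every exponent above $p$ is attainable without the curse of dimensionality if and only if every equation in the family satisfies (2.2).

### 3.4. Important cases of linear Kolmogorov PDEs

We now estimate $p^*$ for three families.

**Case 3.1 (Heat equations).** Here $Y=X+\sqrt2B_T$, in all dimensions.

**Case 3.2 (Black–Scholes PDEs).** Let $u>0$ and $0\le s^2\le\Lambda$. The family consists of all Black–Scholes equations with $Y_i=X_ie^{Z_i}$, where $Z\sim N(b,\Gamma)$ is independent of $X$ and
$$|b_i|\le\Lambda,\qquad\Gamma_{ii}\le\Lambda,\qquad\Gamma\succeq s^2I_d.$$
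The correlations are otherwise arbitrary.

**Case 3.3 (Uniformly elliptic equations).** Let $\Lambda\ge1$. The family consists of all equations (2.1) such that $\mu$ is $\Lambda$-Lipschitz in the Euclidean norm, $\sigma$ is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm, and
$$\|\mu(0)\|_\infty\le\Lambda,\qquad\Lambda^{-1}I_d\preceq\sigma^*\sigma\preceq\Lambda I_d.$$

Each family is closed under copies and contains an equation for which $X$ and $Y$ are dependent. Assumption 2.1 follows from Gaussian and lognormal moments in the first two cases. In the third it follows from the Burkholder–Davis–Gundy and Gronwall inequalities.

We use three published results.

(a) The uniform law on $[u,v]^d$ satisfies the logarithmic Sobolev inequality $\zeta\,\mathrm{Ent}(g^2)\le2\,\mathbb E\|\nabla g\|_2^2$ with $\zeta=\pi^2/(v-u)^2$. This is the inequality on an interval [3, Section 5.7], tensorized.

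(b) For an absolutely continuous probability measure satisfying this inequality, every bounded measurable $G$ and $t>0$ satisfy $\|e^{G_t}\|_{1+\zeta t}\le\|e^G\|_1$, where $G_t(x)=\inf_{x'}\{G(x')+\|x-x'\|_2^2/(2t)\}$ [7, Theorem 2.1].

(c) In Case 3.3, for every $p>(1+2\Lambda)^2$ there is $t>0$, depending only on $p$, $\Lambda$ and $T$, such that
$$\big(\mathcal Pg(x)\big)^p\le\mathcal P(g^p)(x')\,\exp\Big(\frac{\|x-x'\|_2^2}{2t}\Big)\tag{3.10}$$
for all $x,x'$ and all bounded measurable $g\ge0$. This is Wang's Harnack inequality [17, Theorem 1.1(2)], whose conditions (A1)–(A3) hold with constants $\Lambda^2+2\Lambda$, $\Lambda^{-1/2}$ and $2\Lambda^{1/2}$.

The following lemma is a direct consequence of (a) and (b).

**Lemma 3.3.** If (3.10) holds for all $x,x'\in[u,v]^d$ and all bounded measurable $g\ge0$, then $\|\mathcal Pg\|_{p(1+\zeta t)}\le\|g\|_{L^p(\nu)}$ for all bounded measurable $g$.

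*Proof.* It suffices to treat $g$ bounded above and bounded away from zero. Put $G=\log\mathcal P(g^p)$ on the cube, and extend $G$ to $\mathbb R^d$ by composing with the nearest-point projection onto the cube. This projection does not increase distances to points of the cube. Hence (3.10) gives $(\mathcal Pg)^p\le e^{G_t}$ on the cube. By (a) and (b),
$$\|\mathcal Pg\|_{p(1+\zeta t)}^p\le\|e^{G_t}\|_{1+\zeta t}\le\|e^G\|_1=\int g^pd\nu.\qquad\square$$

**Proposition 3.4.** In Cases 3.1–3.3 we have $\tau^*=\max\{p^*,\gamma\}$. Put
$$h(z)=1+(q-1)\frac{(v-u)^2}{(v-u)^2+z}.$$
Then the following bounds hold.

(i) For heat equations, $h(24T)\le p^*\le h(2\pi^2T)$.

(ii) For Black–Scholes PDEs, $h(12v^2s^2)\le p^*\le h(\pi^2u^2s^2)$.

(iii) For uniformly elliptic equations, $1<p^*<q$.

*Proof.* The formula for $\tau^*$ is Theorem 3.2.

Let $Z$ be Gaussian with covariance $\Gamma\succeq s^2I_d$, where $s\ne0$, and let $p>1$. Hölder's inequality, applied with the density ratio of two translates of $Z$, gives for bounded $g\ge0$
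$$\big(\mathbb Eg(z+Z)\big)^p\le\mathbb Eg^p(z'+Z)\,\exp\Big(\frac{p\|z-z'\|_2^2}{2(p-1)s^2}\Big).$$
Thus (3.10) holds with $t=(p-1)V/p$. Here $V=2T$ in Case 3.1. In Case 3.2 we can take $V=u^2s^2$, because the logarithm is $u^{-1}$-Lipschitz on $[u,v]$. For $p=h(\pi^2V)$,
$$p(1+\zeta t)=1+(p-1)(1+\zeta V)=q.$$
Lemma 3.3 gives the upper bounds in (i) and (ii). If $s=0$, the upper bound in (ii) is just $p^*\le q$.

For the lower bounds, apply (2.3) in dimension one. In Case 3.1, take $g(y)=y$ and use $\mathrm{Var}X=(v-u)^2/12$. In Case 3.2, take $\Gamma=s^2$ and $g(y)=\log y$, and use $\mathrm{Var}(\log X)\ge(v-u)^2/(12v^2)$.

For (iii), fix $p_0>\max\{q,(1+2\Lambda)^2\}$. By (c) and Lemma 3.3, all operators of the family are contractions from $L^{p_0}(\nu)$ to $L^{q_0}$, for a common $q_0>p_0$. They are also positive contractions from $L^1(\nu)$ to $L^1$. Choose $\vartheta\in(0,1)$ with $1/q=1-\vartheta+\vartheta/q_0$. The Riesz–Thorin theorem gives (2.2) with
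$$1/p=1-\vartheta+\vartheta/p_0>1/q.$$
Finally, $p^*>1$ by (2.3). $\square$

For $q=2$ and $\gamma<2$, the optimal exponent is therefore strictly below the Monte Carlo exponent $2$ in Cases 3.1 and 3.3, and in Case 3.2 whenever $s\ne0$. For $s=0$ it equals $2$, so nondegeneracy cannot be dropped. By Remark 2.1, the three examples of [18] lie in classes with $\gamma\le1$, for which the optimal exponent is exactly $p^*$.

**Example 3.1.** For the heat equation on $[0,1]^d$ with $T=1$, $q=2$ and $\gamma\le1$,
$$1.04\le\tau^*\le1+\frac1{1+2\pi^2}<1.049.$$
Thus $m$ values of the initial function give a root mean square error of at most $\mathrm{poly}(d)\,m^{-0.95}$ on the whole cube.

**Remark 3.3.** For heat equations, the exponential growth in (3.9) is of the right order. Integrating (3.10) over $x'$ gives $\|\mathcal Pg\|_q\le e^{Cd}\|g\|_{L^p(\nu)}$ for every $p>1$. By Theorem 3.1, every exponent above $\max\{1,\gamma\}$ is then attainable with a constant $e^{Cd}$. For $\gamma\le1$, the number $p^*$ is therefore the point at which the dependence on the dimension changes from exponential to polynomial.

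## 4. Conclusion

We have determined the exponent of the sample complexity of linear Kolmogorov PDEs whose initial functions grow polynomially and can be approximated by ReLU networks. For nontrivial families closed under copies, it is the larger of the hypercontractivity exponent of the equations and the approximation exponent of the initial functions. It is attained by ERM over sums of clipped networks on independent samples of the hidden output. For heat equations, nondegenerate Black–Scholes PDEs and uniformly elliptic equations with $\gamma<2$, the resulting $L^2$ rate is faster than Monte Carlo and is free of the curse of dimensionality.

These results concern the number of values of the initial function, and they give no efficient procedure for minimizing the empirical risk. For the heat equation, Proposition 3.4 determines $p^*-1$ up to a factor of at most $12/\pi^2$. Whether the best lower bound obtainable from (2.3) equals $p^*$ is left open.
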